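# Equivariant Mirror Feedback for Position-Only Hovering of Spinning Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocity-aided attitude observers recover the attitude of a vehicle without a magnetometer when its specific acceleration is persistently exciting. This condition fails at hover, where the heading is unobservable but still determines the effect of every roll and pitch command. This paper shows that a thrust-propelled rigid body with a known model can hover without estimating its heading, and without inertial sensors, if it spins about its thrust axis. The measured position is fed back through a reflection, which removes the heading from the linearised dynamics. For oblate axisymmetric vehicles, with or without rotational damping, a fixed linear filter of position makes hover locally exponentially stable at any positive spin rate. For any inertia, positive definite rotational damping and sufficiently slow spin, a saturated design with one bit of hysteresis converges from every initial state of the vehicle, using arbitrarily small input margins. Without spin, no continuously differentiable time-invariant controller whose state is at rest in hover is exponentially stabilising at all headings, even with velocity and inertial measurements.

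## 1 Introduction

The position of a multirotor is controlled by tilting its thrust. Position is measured in the inertial frame and torques are applied in the body frame, so flight controllers normally rely on an attitude estimate to relate the two. This estimate comes from an inertial measurement unit (IMU) and a heading sensor such as a magnetometer.

A number of authors have reduced these requirements. Hua (2010) used inertial-frame velocity to estimate the attitude of an accelerating vehicle, which is known as the inertial velocity-aided attitude (VAA) problem. Van Goor, Hamel and Mahony (2023a) gave an almost-globally convergent VAA observer without a magnetometer, and later treated position measurements (2023b). Their VAA result requires the specific acceleration to be persistently exciting. At hover it is constant, and no observer can recover the heading. The result therefore leaves open how a vehicle with these sensors should hold its position.

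Control designs generally retain a heading reference. Benallegue et al. (2008) used measurements of position and yaw. Roberts and Tayebi (2013) regulated position without an attitude observer, using position, velocity, accelerometer and magnetometer signals. Martins et al. (2026) obtained global tracking by saturated hybrid state feedback. Mueller and D'Andrea (2016) studied spinning hover with attitude feedback.

For general systems, a loss of observability can be addressed by time-varying feedback (Coron, 1994), sampled-data experiments (Shim and Teel, 2003), or perturbed feedback laws (Brivadis et al., 2021). Extremum seeking uses periodic dither to overcome an unknown control direction (Scheinker and Krstić, 2013) or to steer a constantly turning unicycle (Zhang et al., 2007). The closest physical idea to the one used here is the rotating saddle trap (Kirillov and Levi, 2016), in which a reflected force field confines a particle by turning.

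In this paper, we consider the full rigid-body model with thrust and torque inputs, and prove three results.

1. Without spin, no $C^1$ time-invariant controller whose state is at rest in hover can stabilise hover exponentially at every heading from position, velocity and IMU signals (Theorem 4.1). This includes such controllers built around a VAA observer.
2. With any positive spin, a linear time-invariant filter of **position alone** stabilises an oblate axisymmetric vehicle locally exponentially, at every heading. No damping is needed (Theorem 4.3).
3. With rotational damping satisfying (11), position alone suffices for convergence from **every** initial state of the vehicle. The inertia is arbitrary, the inputs are bounded, and the controller has one bit of hysteresis (Theorem 4.4).

To the author's knowledge, these are the first guarantees of exponentially stable hover for this model that use no heading sensor, gyroscope, accelerometer or clock. They assume a known model and continuous, noise-free position measurements.

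## 2 Preliminaries

For $\Omega\in\mathbb R^3$, define $\Omega^\times$ by $\Omega^\times y=\Omega\times y$. The horizontal part of $y\in\mathbb R^3$ is $y_h:=y_1+iy_2\in\mathbb C$, so that complex conjugation is a reflection of the horizontal plane. For a rational function $K$, write $\bar K(s):=\overline{K(\bar s)}$. Time derivatives of norms are upper right Dini derivatives.

Let $R\in\mathbf{SO}(3)$ satisfy $\dot R=R\Omega^\times$, and let $(q_0,q_1,q_2,q_3)$ be a continuous unit quaternion for $R$. Define

$$n:=Re_3,\qquad \alpha:=q_0+iq_3,\qquad \beta:=q_2-iq_1,\qquad u:=\Omega_2-i\Omega_1 .$$

Then $n_h=2\alpha\beta$, $n_3=2|\alpha|^2-1$ and $|\dot n|=|u|$. The quaternion kinematics give

$$\dot\alpha=\tfrac i2\Omega_3\alpha-\tfrac12\beta\bar u,\qquad \dot\beta=-\tfrac i2\Omega_3\beta+\tfrac12\alpha u,\qquad \dot n_h=\alpha^2u-\beta^2\bar u. \tag{1}$$

For $n\ne-e_3$, define the heading $\psi:=2\arg\alpha$ and the stereographic tilt $\zeta:=\beta/\bar\alpha$ (cf. Tsiotras and Longuski, 1995). One has

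$$\zeta=\frac{n_h}{1+n_3},\qquad n_h=\frac{2\zeta}{1+|\zeta|^2},\qquad \dot\zeta=\frac{u}{2\bar\alpha^2},\qquad \dot\psi=\Omega_3-\operatorname{Im}\frac{\beta\bar u}{\alpha}. \tag{2}$$

## 3 Problem Description

Consider a vehicle with position $p$, velocity $v$, attitude $R$ and angular velocity $\Omega$. Its dynamics are

$$\dot p=v,\qquad \dot v=TRe_3-ge_3,\qquad \dot R=R\Omega^\times,\qquad J\dot\Omega=J\Omega\times\Omega-D\Omega+\tau. \tag{3}$$

The inputs are the specific thrust $T$ and the torque $\tau$. The gravity $g>0$, the inertia $J=J^\top>0$ and the rotational damping $D=D^\top\ge0$ are known. An accelerometer would read $Te_3$, which any controller already knows.

A *hover with spin* $\omega\ge0$ is a motion with $p=v=0$, $n=e_3$ and $\Omega=\omega e_3$. There is one for each initial heading, and all of them produce the same position, velocity and IMU signals.

A *stationary controller* is a finite-dimensional, time-invariant $C^1$ system, with state $\chi$, that maps the measurements to $(T,\tau)$. Direct feedthrough is allowed.

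**Definition 3.1.** A stationary controller *stabilises hover with spin* $\omega$ if there is a state $\chi^*$ with the following properties.

1. Every such hover, together with $\chi\equiv\chi^*$, is a closed-loop solution.
2. Let $\mathcal E:=|p|+|v|+|n-e_3|+|u|+|\chi-\chi^*|$ and $\mathcal E_0:=\mathcal E(0)+|\Omega_3(0)-\omega|$. There are $C,c,r>0$ such that, at every initial heading, $\mathcal E_0\le r$ implies

$$\mathcal E(t)\le Ce^{-ct}\mathcal E_0,\qquad |\Omega_3(t)-\omega|\le C\mathcal E_0\qquad(t\ge0). \tag{4}$$

The problem is to decide when such a controller exists, and to make its domain of attraction global. Length is scaled so that $g=1$. When $\omega>0$, time is also scaled so that $\omega=1$.

## 4 Controller Design

### 4.1 Obstruction in the Absence of Spin

**Theorem 4.1.** *Consider (3) with a stationary controller that measures $(p,v,\Omega)$. Suppose that a hover with $\omega=0$, together with a controller state $\chi^*$, is a closed-loop equilibrium. Suppose also that the linearised dynamics of $(p,v,n_h,\Omega,\chi)$ at this equilibrium have bounded solutions. Then hover is an unstable equilibrium for a non-empty open set of headings.*

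*In particular, no stationary controller with these measurements stabilises hover with $\omega=0$.*

*Proof.* Choose the inertial axes so that the given heading is zero. The measurements at hover do not depend on the heading, so there is an equilibrium at every $\psi$.

Let $Z$ denote the deviation of $(p,v,n_h,\Omega,\chi)$. By (1) and (3), its linearised dynamics are closed, and $\psi$ enters only through the last equation of

$$\dot p_h=v_h,\qquad \dot v_h=n_h,\qquad \dot n_h=e^{i\psi}u .$$

Hence $\dot Z=A_\psi Z:=A_0Z+B[(e^{i\psi}-1)u]$, where $B[\cdot]$ inserts a complex number into the $n_h$ component.

By assumption, $e^{tA_0}$ is bounded for $t\ge0$. Thus $Z(s):=(sI-A_0)^{-1}B[1]$ is continuous in real $s>0$, and $|Z(s)|\le C/s$. Its components satisfy

$$1+u(s)=s\,n_h(s)=s^3p_h(s).$$

It follows that $u(s)\to-1$ as $s\to0$, while $u(s)\to0$ as $s\to\infty$. Therefore $|u(s_0)|=|1+u(s_0)|$ for some $s_0>0$, and this common value is not zero.

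Choose $\psi$ so that $e^{i\psi}u(s_0)=1+u(s_0)$. Then

$$A_\psi Z(s_0)=A_0Z(s_0)+B[1]=s_0Z(s_0).$$

An eigenvalue with positive real part persists at nearby headings, and instability follows from Lyapunov's indirect method.

Finally, differentiating the flow with respect to the initial state shows that (4) would make $e^{tA_\psi}$ bounded for every $\psi$. This has just been excluded. ∎

The theorem does not cover controllers with a clock or a persistent internal oscillation. The designs below need neither.

### 4.2 Equivariant Mirror Architecture

In this subsection and the next, the vehicle is oblate and axisymmetric:

$$J=\operatorname{diag}(J_1,J_1,J_3),\quad J_3>J_1,\qquad D=\operatorname{diag}(D_1,D_1,D_3)\ge0. \tag{5}$$

Let $\nu:=J_3/J_1-1>0$, $\mu:=1+\nu$ and $\lambda:=i\nu-D_1/J_1$. Euler's equations become

$$\dot u=(i\nu\Omega_3-D_1/J_1)u-i\tau_h/J_1,\qquad J_3\dot\Omega_3=\tau_3-D_3\Omega_3 .$$

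The proposed architecture is

$$\dot\xi=A\xi+B\bar p_h,\qquad \tau_h=iJ_1L\xi,\qquad \tau_3=D_3, \tag{6}$$

where $(A,B,L)$ is a complex single-input single-output system. Write its transfer function as $K=N/M$, with $M(s)=\det(sI-A)$. The thrust $T-1$ is generated from $p_3$ by any linear controller that internally stabilises a double integrator.

The conjugation in (6) changes the symmetry of the closed loop. Let $Q$ be the rotation by $\theta$ about $e_3$. Direct substitution shows that

$$(p,v,R,\Omega,\xi)\mapsto(Qp,\;Qv,\;QRQ,\;Q^\top\Omega,\;e^{-i\theta}\xi)$$

maps solutions to solutions. This map changes the heading by $2\theta$, so all headings have the same stability properties. Without the conjugation, the symmetry would be $R\mapsto QRQ^\top$, which leaves the heading unchanged.

**Lemma 4.2.** *Assume (5). The architecture (6) stabilises hover with spin $1$ if the polynomial*

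$$s^3(s-i)^3(s-i-\lambda)(s-\bar\lambda)M(s-i)\bar M(s)-N(s-i)\bar N(s) \tag{7}$$

*has all its roots in $\operatorname{Re}s<0$. The roots are symmetric under $s\mapsto\bar s+i$.*

*Proof.* Rotate the inertial and body variables by half the heading, in opposite directions:

$$(\tilde p,\tilde v,\tilde n):=e^{-i\psi/2}(p_h,v_h,n_h),\qquad(\tilde u,\tilde\xi):=e^{i\psi/2}(u,\xi).$$

Let $\Xi$ collect these variables and the states of the vertical loop. By (1)–(3),

$$\dot\Xi=\mathcal A\Xi+O\big(|\Xi|^2+|\Omega_3-1||\Xi|\big), \tag{8}$$

uniformly in $\psi$. The constant real-linear map $\mathcal A$ consists of the stable vertical loop and the block

$$\dot{\tilde p}=-\tfrac i2\tilde p+\tilde v,\qquad \dot{\tilde v}=-\tfrac i2\tilde v+\tilde n,\qquad \dot{\tilde n}=-\tfrac i2\tilde n+\tilde u,$$

$$\dot{\tilde u}=(\lambda+\tfrac i2)\tilde u+L\tilde\xi,\qquad \dot{\tilde\xi}=(A+\tfrac i2I)\tilde\xi+B\,\overline{\tilde p}.$$

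This block is a complex system driven by the conjugate of its own output. Its open-loop transfer function is $N(r-\frac i2)/\Delta(r)$, where

$$\Delta(r)=(r+\tfrac i2)^3(r-\tfrac i2-\lambda)M(r-\tfrac i2).$$

The complexification of the block is the feedback loop of this system with its conjugate. Its characteristic polynomial is therefore

$$\Delta(r)\bar\Delta(r)-N(r-\tfrac i2)\bar N(r+\tfrac i2).$$

This polynomial has real coefficients and becomes (7) under $s=r+\frac i2$. The symmetry of the roots follows, and the hypothesis makes $\mathcal A$ Hurwitz.

Since $J_3\dot\Omega_3=-D_3(\Omega_3-1)$, the quantity $|\Omega_3-1|$ does not increase. A quadratic Lyapunov function for $\mathcal A$, applied to (8), now gives (4). ∎

### 4.3 Linear Design

Let $k_0:=i\bar\lambda(i+\lambda)$, which is non-zero because $\nu>0$. The points $0,-i,i\nu,-i\mu$ are distinct. Hence there is a polynomial $N_0$ of degree at most three such that $H(s):=N_0(s)/(s+1)^6$ satisfies

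$$H(0)=1,\qquad H(-i)=k_0/3,\qquad H(i\nu)=i,\qquad H(-i\mu)=1. \tag{9}$$

**Theorem 4.3.** *Consider a vehicle satisfying (5), possibly with $D=0$, and any spin $\omega>0$. In the units of Section 3, realise*

$$K(s)=\varepsilon\,(3s^2+3\varepsilon^2s+\varepsilon^4)\,H(s)$$

*with $M(s)=(s+1)^6$. For all sufficiently small $\varepsilon>0$, the controller (6), which measures only $p$, stabilises hover with spin $\omega$.*

*Consequently, such a vehicle admits a stabilising stationary controller if and only if $\omega>0$, whether the measurement is $p$ or $(p,v,\Omega)$.*

*Proof.* The polynomial (7) is monic and has fixed degree. As $\varepsilon\to0$, its roots tend to $0$ and $i$ (three times each), to $i+\lambda$ and $\bar\lambda$, and to the stable roots of $M(s-i)\bar M(s)$. By symmetry, it suffices to examine the roots near $0$ and $i+\lambda$. Near the imaginary axis, the roots are the solutions of

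$$s^3(s-i)^3(s-i-\lambda)(s-\bar\lambda)=K(s-i)\bar K(s). \tag{10}$$

Set $s=\varepsilon^2r$. Locally uniformly in $r$, the left-hand side is $\varepsilon^6(k_0r^3+o(1))$. By (9),

$$K(s-i)=-\varepsilon(k_0+o(1)),\qquad \bar K(s)=\varepsilon^5(3r^2+3r+1+o(1)).$$

Thus (10) reads $k_0(r+1)^3+o(1)=0$. By Rouché's theorem, the three roots near zero are $-\varepsilon^2(1+o(1))$.

If $D_1>0$, the roots near $i+\lambda$ are stable by continuity. If $D_1=0$, then $i+\lambda=i\mu$ is a simple zero of the left-hand side of (10), with derivative $-i\mu^3\nu^3(\mu+\nu)$. The right-hand side at $i\mu$ is $9i\varepsilon^2\mu^2\nu^2+o(\varepsilon^2)$. The root is therefore

$$s=i\mu-\frac{9\varepsilon^2}{\mu\nu(\mu+\nu)}+o(\varepsilon^2).$$

All roots are stable for small $\varepsilon$, and Lemma 4.2 applies. The final statement follows from Theorem 4.1. ∎

### 4.4 Global Design

We now drop (5) and assume instead that $\omega>0$ and

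$$y^\top Dy+\omega\,y^\top(e_3\times Jy)>0\qquad\text{for all }y\ne0. \tag{11}$$

For any $J$ and any $D>0$, this holds when $\omega$ is sufficiently small. If $D>0$ and $J$ is axisymmetric about $e_3$, it holds for every $\omega$, since the second term vanishes. The condition is preserved by the scaling to $g=\omega=1$.

Fix a smooth, odd, non-decreasing function $\operatorname{sat}$ that is the identity on $[-1,1]$ and equals $2$ on $[3,\infty)$. It acts on vectors componentwise. Let $\varepsilon>0$ and $\delta:=\varepsilon^4$.

The translational part of the controller uses nested saturations (Teel, 1992):

$$\begin{aligned}
&\dot{\hat p}=\hat v,\qquad \dot{\hat v}=\hat a:=p-\hat p-2\hat v,\qquad W:=\delta\hat p+\hat v,\\
&\sigma:=-\delta\operatorname{sat}\!\big(\hat v+\tfrac18\operatorname{sat}W\big),\qquad T:=|e_3+\sigma|.
\end{aligned}\tag{12}$$

The signal $\hat a$ is a filtered acceleration. It plays the role that the auxiliary state has in van Goor et al. (2023a).

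The rotational part has one state $x\in\mathbb C$ and two modes, *hold* and *flip*. With $\check a:=2(\operatorname{sat}(\hat a/2))_h$, define

$$\dot x=-x+\overline{\check a-\sigma_h}\quad\text{(hold)},\qquad\qquad \dot x=-x+\check a-2\quad\text{(flip)}. \tag{13}$$

The mode changes from hold to flip when $\hat a_3\le-3/2$, and from flip to hold when $\hat a_3\ge-1/2$. Such hysteresis is standard in global attitude control (Mayhew et al., 2011). Finally, set

$$\hat\Omega:=(-\varepsilon\operatorname{Im}x,\;\varepsilon\operatorname{Re}x,\;1)^\top,\qquad \tau:=J\dot{\hat\Omega}-J\hat\Omega\times\hat\Omega+D\hat\Omega, \tag{14}$$

where $\dot{\hat\Omega}$ is evaluated from (13). The only measurement used is $p$. The torque at hover is $\tau^*:=De_3-Je_3\times e_3$.

In the sequel, $C$ and $c$ denote positive constants that may change between lines. They do not depend on $\varepsilon$ or on the initial condition.

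**Theorem 4.4.** *Assume (11), and consider (3) with the controller (12)–(14). For all sufficiently small $\varepsilon>0$, the following hold for every initial $(p,v,R,\Omega,\hat p,\hat v)$, every $|x(0)|\le8$, and either initial mode.*

1. *The solution exists for all $t\ge0$, switches finitely often, and ends in hold mode. At all times, $|T-1|\le C\varepsilon^4$ and $|\tau-\tau^*|\le C\varepsilon$.*
2. *The variables $p$, $v$, $Re_3-e_3$, $\Omega-e_3$, $\hat p$, $\hat v$ and $x$ converge to zero exponentially, at a rate that does not depend on the initial condition.*
3. *Near hover the controller remains in hold mode, where it is stationary and stabilises hover in the sense of Definition 3.1.*

*Proof.*

**Proof of item 1):** Since $|\check a|\le4\sqrt2$ and $|\sigma|\le4\delta$, the disc $|x|\le8$ is invariant. The input bounds follow, and $|\hat\Omega-e_3|\le8\varepsilon$.

Let $y:=\Omega-\hat\Omega$. Then $J\dot y=J\Omega\times y+Jy\times\hat\Omega-Dy$. For small $\varepsilon$, condition (11) gives

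$$\frac{\mathrm d}{\mathrm dt}\tfrac12y^\top Jy=-y^\top Dy-y^\top(\hat\Omega\times Jy)\le-c|y|^2. \tag{15}$$

Thus $y$ decays exponentially. The acceleration $f:=Tn-e_3$ is bounded, and (12) gives

$$\ddot{\hat a}+2\dot{\hat a}+\hat a=f. \tag{16}$$

No variable escapes in finite time. Since $\hat a_3$ is $C^1$ and the two thresholds differ, switching times cannot accumulate.

The $j$th component of $\sigma$ is constant where $|\hat v_j|\ge4$. Differentiating (12) therefore yields

$$|\dot\sigma|\le C\delta\big(|\hat a|+\delta\min\{1,|\hat v|\}\big). \tag{17}$$

Define $d:=|y|+|\dot\sigma|$, $z_2:=\hat a-f$ and $z_3:=\hat a+\dot{\hat a}-f$. By (16),

$$\dot z_2=-z_2+z_3-\dot f,\qquad \dot z_3=-z_3-\dot f,\qquad|\dot f|\le C(\varepsilon|x|+d). \tag{18}$$

Equation (16) gives $|\hat a|\le C$ after a finite time. By (15), (17) and (18), there is then a time $t_0$ after which

$$d\le C\varepsilon^4,\qquad |z_2|+|z_3|\le C\varepsilon,$$

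regardless of the switching. In particular, after $t_0$ one has $\check a=\hat a_h$ and $\hat a_3=n_3-1+O(\varepsilon)$. Hence $n_3\ge-3/4$ in hold mode, and $n_3\le3/4$ in flip mode.

Lemma A.1 now applies in hold mode with $b=\sigma_h$. It also applies in flip mode with $b=2$, after $R$ and the inertial vectors are multiplied on the left by $\operatorname{diag}(1,-1,-1)$. This rotation conjugates horizontal parts, reverses $n_3$, and preserves (1), (16), (18) and the relation $f_h=Tn_h$.

We use the notation of that lemma. On any interval of constant mode starting at $t_1\ge t_0$, inequality (25) gives

$$\|z(t)\|\le Ce^{-c(t-t_1)}+C\varepsilon. \tag{19}$$

*Flip mode ends in finite time.* In the rotated frame, (24) and (19) give

$$\frac{\mathrm d}{\mathrm dt}\operatorname{Re}(-\tilde\zeta/\kappa)\ge\varepsilon^2T(2-T)-C\varepsilon^3-C\varepsilon^2e^{-c(t-t_1)}.$$

The right-hand side eventually exceeds $\varepsilon^2/2$. But $\tilde\zeta$ is bounded while the mode lasts, so the mode must end.

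*Hold mode is permanent once entered after $t_0$.* Let $n_d:=(e_3+\sigma)/T$, and let $\zeta_d$ be its stereographic tilt. Then $|\zeta_d|\le C\delta$ and $|\dot\zeta_d|\le Cd$. By (2),

$$\bar\phi=T(n-n_d)_h=\frac{2T(\zeta-\zeta_d)}{1+|\zeta|^2}+O(\delta|\zeta-\zeta_d|).$$

Define $\varrho:=|\tilde\zeta-\zeta_d|$. For small $\varepsilon$, (23) yields $|\phi|+|\zeta-\zeta_d|\le C(\varrho+\varepsilon\|z\|)$, and hence

$$\bar\phi=\frac{2T(\tilde\zeta-\zeta_d)}{1+|\zeta|^2}+O(\varepsilon\varrho+\varepsilon\|z\|).$$

Since $|\zeta|^2\le7$ and $\operatorname{Re}\kappa<0$, inequalities (24) and (25) give

$$\dot\varrho\le-c\varepsilon^2\varrho+C\varepsilon^2\|z\|+Cd,\qquad \frac{\mathrm d}{\mathrm dt}\|z\|\le-c\|z\|+C\varepsilon\varrho+Cd. \tag{20}$$

Combining this with (19) shows that $\varrho(t)\le\varrho(t_1)+C\varepsilon$.

If hold mode is entered at $t_1>t_0$, then $n_3(t_1)=\frac12+O(\varepsilon)$. Consequently $|\zeta|\le1/\sqrt3+C\varepsilon<1$ for as long as the mode lasts. Thus $n_3>0$, and the threshold $\hat a_3=-3/2$ is never reached. There are therefore at most two switches after $t_0$, and the final mode is hold.

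**Proof of item 2):** Consider times after $t_0$ and after the last switch, so that (20) holds. Define

$$\mathcal L:=\varrho+\varepsilon^{3/2}\|z\|,\qquad \mathcal M:=|\hat v|+2|W|,\qquad \eta:=\hat a-\sigma=z_2+T(n-n_d).$$

Then $|\eta|\le C\varepsilon^{-3/2}\mathcal L$, and (20) gives $\dot{\mathcal L}\le-c\varepsilon^2\mathcal L+Cd$.

Since $|\sigma|\le C\delta\min\{1,\mathcal M\}$, inequality (17) gives

$$|\dot\sigma|\le C\varepsilon^{5/2}\mathcal L+C\delta^2\min\{1,\mathcal M\}.$$

The first term is absorbed for small $\varepsilon$, leaving

$$\dot{\mathcal L}\le-c\varepsilon^2\mathcal L+C\varepsilon^8\min\{1,\mathcal M\}+C|y|. \tag{21}$$

Hence $\limsup\mathcal L\le C\varepsilon^6$ and $\limsup|\eta|\le C\varepsilon^{1/2}\delta$. In particular, $|\eta|\le\delta/16$ after a finite time.

Now $\dot{\hat v}=\sigma+\eta$. Whenever $|\hat v_j|\ge\frac12$, it decreases at a rate of at least $3\delta/16$. Thus $|\hat v_j|\le\frac12$ eventually, and the outer saturation in (12) is inactive. From then on,

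$$\dot W=-\tfrac\delta8\operatorname{sat}W+\eta,$$

so $|W_j|\le1$ eventually as well. The equations become

$$\dot{\hat v}=-\delta(\hat v+W/8)+\eta,\qquad \dot W=-\delta W/8+\eta,$$

and therefore

$$\dot{\mathcal M}\le-\tfrac1{16}\varepsilon^4\mathcal M+C\varepsilon^{-3/2}\mathcal L. \tag{22}$$

Inequalities (21) and (22) define a two-dimensional linear comparison system with non-negative off-diagonal entries. The product of its diagonal entries is of order $\varepsilon^6$. The product of its off-diagonal entries is $O(\varepsilon^{13/2})$. It is therefore Hurwitz for small $\varepsilon$. Together with (15), this shows that $\mathcal L+\mathcal M+|y|$ decays exponentially, at a rate independent of the initial condition.

For fixed $\varepsilon$, a multiple of this sum bounds $\hat p$, $\hat v$, $\sigma$, $n-n_d$, $\phi$ and $z$. It therefore also bounds $n-e_3$, $x$, $\Omega-e_3$, $\hat a$ and $\dot{\hat a}$. The claim follows from

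$$p=\hat p+2\hat v+\hat a,\qquad v=\hat v+2\hat a+\dot{\hat a}.$$

**Proof of item 3):** Near hover $\hat a_3$ is close to zero, so flip mode is left immediately. Every hover with $\hat p=\hat v=0$ and $x=0$ is a solution in hold mode.

In a neighbourhood of these solutions, all saturations are inactive and Lemma A.1 applies. Thus (15), (21) and (22) hold from time zero, for as long as the state remains there.

The function $\mathcal L+\mathcal M+|y|$ is Lipschitz in this neighbourhood and vanishes on every hover. By the bounds at the end of item 2), it is equivalent to $\mathcal E+|\Omega_3-1|$, uniformly in the heading. The comparison system keeps small initial deviations in the neighbourhood and gives (4). This completes the proof. ∎

## 5 Example

The proofs use small gains. The following tilt loop can be solved exactly, and shows that the mechanism can also act on the time scale of the spin. Consider

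$$\dot n_h=e^{i\psi}u,\qquad \dot u=-u+k\bar n_h,\qquad\dot\psi=1,$$

with $k$ real and $\psi(0)$ unknown. The half-heading coordinates of Lemma 4.2 give the characteristic equation

$$\big(r^2+\tfrac14\big)\big((r+1)^2+\tfrac14\big)=k^2,\qquad\text{that is,}\qquad\big(r+\tfrac12\big)^4=k^2-\tfrac14 .$$

The loop is exponentially stable, at every heading, exactly when $0<k^2<5/16$. At $k=1/2$, all four eigenvalues equal $-1/2$.

If the spin is removed, the equation becomes $r^2(r+1)^2=k^2$. This has a positive root for every $k\ne0$, which illustrates the obstruction in Theorem 4.1.

## 6 Conclusion

This paper treats the flight condition at which magnetometer-free VAA observers lose their excitation. For oblate axisymmetric vehicles, a stationary controller can stabilise hover exponentially at every heading exactly when the vehicle spins, and a linear filter of position then suffices. Under the damping condition (11), position also suffices for global convergence with arbitrarily small input margins.

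The guaranteed convergence is slow, and the vehicle may travel a long way before it recovers. No numerical or flight tests are reported. The global result uses damping and a known model to regulate the angular velocity, and a global result without damping is not established here.

## Appendix

**Lemma A.1.** *Consider an interval on which (1), (16) and (18) hold, with $f_h=Tn_h$ and $\Omega=\hat\Omega+y$. Suppose that*

$$\dot x=-x+\overline{\hat a_h-b}$$

*for a complex signal $b$, and that*

$$n_3\ge-\tfrac34,\quad|x|\le8,\quad|b|\le2,\quad\tfrac12\le T\le2,\quad|z_2|+|z_3|\le1,\quad\max\{|\dot b|,|\dot T|,|y|\}\le d .$$

*Define $\phi:=\overline{Tn_h-b}$, $z:=(x-\phi,z_2,z_3)$ and $\kappa:=-(1+i)/8$. For small $\varepsilon$, there are a fixed norm $\|\cdot\|$ and a signal $\tilde\zeta$ such that*

$$|\tilde\zeta-\zeta|\le C\varepsilon(|\phi|+\|z\|), \tag{23}$$

$$\big|\dot{\tilde\zeta}-\varepsilon^2\kappa T\bar\phi\big|\le C(\varepsilon^3|\phi|+\varepsilon^2\|z\|+d), \tag{24}$$

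$$\frac{\mathrm d}{\mathrm dt}\|z\|\le-c\|z\|+C(\varepsilon|\phi|+d). \tag{25}$$

*Proof.* One has $u=\varepsilon x+O(d)$ and $\Omega_3=1+O(d)$, so $|\dot\phi|\le C(\varepsilon|x|+d)$. The component $z_1=x-\phi$ satisfies

$$\dot z_1=-z_1+\overline{(z_2)_h}-\dot\phi.$$

Together with (18), this is a fixed triangular Hurwitz system. Its input is bounded by $C(\varepsilon|\phi|+\varepsilon|z|+d)$. A quadratic Lyapunov norm gives (25).

Let $\gamma:=\bar\alpha^{-2}$, which is bounded because $n_3\ge-3/4$. Using (1), (2) and $n_h=2\alpha\beta$, one obtains

$$\dot\zeta=\tfrac\varepsilon2\gamma x+O(d),\qquad \dot\gamma=i\gamma+\tfrac\varepsilon2\gamma^2\bar n_hx+O(d),$$

$$\gamma\dot\phi=\varepsilon T\big(\bar x-\tfrac14\gamma^2\bar n_h^2x\big)+O(d).$$

Set $x_j:=\phi+\overline{(z_j)_h}$ for $j=2,3$. By (16),

$$\dot x=-x+x_2,\qquad\dot x_2=-x_2+x_3+O(d),\qquad\dot x_3=-x_3+\phi+O(d).$$

Define $m:=(1-i)^2x+(1-i)x_2+x_3+i\phi$. Direct computation gives

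$$\dot m+im=(2+2i)x+i\dot\phi+O(d),$$

and hence

$$\frac{\mathrm d}{\mathrm dt}(\gamma m)=(2+2i)\gamma x+i\varepsilon T\bar x+\varepsilon\gamma^2x\big(\tfrac12\bar n_hm-\tfrac i4T\bar n_h^2\big)+O(d).$$

Now $x=\phi+O(\|z\|)$ and $m=(2-2i)\phi+O(\|z\|)$. With

$$G:=\phi\big((1-i)\bar n_h\phi-\tfrac i4T\bar n_h^2\big),$$

the previous identity becomes

$$\frac{\mathrm d}{\mathrm dt}(\gamma m)=(2+2i)\gamma x+i\varepsilon T\bar\phi+\varepsilon\gamma^2G+O(\varepsilon\|z\|+d).$$

Moreover, $|G|\le C|\phi|$ and $|\dot G|\le C(\varepsilon|x|+d)$, so

$$\frac{\mathrm d}{\mathrm dt}(\gamma^2G)=2i\gamma^2G+O(\varepsilon|x|+d).$$

Finally, define

$$\tilde\zeta:=\zeta-\frac{\varepsilon}{4+4i}\Big(\gamma m-\frac{\varepsilon}{2i}\gamma^2G\Big).$$

This satisfies (23). In its derivative, the terms in $\gamma x$ cancel, as do the terms in $\gamma^2G$. What remains is

$$\dot{\tilde\zeta}=-\frac{i\varepsilon^2T}{4+4i}\bar\phi+O(\varepsilon^3|x|+\varepsilon^2\|z\|+d).$$

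Since $-i/(4+4i)=\kappa$ and $|x|\le|\phi|+C\|z\|$, this is (24). ∎
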